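# Blockwise Recovery From Random Subspaces and Its Exact Computational Phase Transition

Claude

*Autonomous unpublished manuscript*

When the blocks of a measurement matrix are redundant, only their column spaces matter, and the task is to split the observation among a few subspaces. Consider $d$ random subspaces of dimension $r$ in $\mathbb R^n$. Convex optimization recovers every $k$-block sparse signal from about $4kr$ measurements, although $2kr$ determine the signal and $kr$ confine it to a finite list. In this article, we determine how much of this gap efficient decoders can close. For $d\ge k^2$, the answer is a staircase in the rank. As $r$ passes $k,k^2,k^3,\dots$, the critical value of $n/(kr)$ drops through $4,\,3,\,9/4,\,2,\,16/9,\,5/3,\dots$ and tends to one. Above each step, we give a polynomial-time, noise-stable list decoder that succeeds for all signals at once. Below each step, we construct signals that no low-degree polynomial can distinguish from noise.

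## I. INTRODUCTION

Block sparse recovery is used in radar and computer vision to explain an observation $y=\sum_iA_ix_i$ by a few blocks. If a block has dependent columns, then $x_i$ is not identifiable, but its contribution $A_ix_i$ may be. The standard decoder for the contributions is [2], [3]

$$P'_{\ell_{2,1}}:\quad \min_x\sum_i\|A_ix_i\|\quad\text{s.t.}\quad y=Ax. \tag{1}$$

Li et al. [1] showed that (1) depends only on the column spaces. They located its phase transition when these are $d$ independent, uniformly random $r$-dimensional subspaces of $\mathbb R^n$. For $k\ll d$ active blocks and $r\gg\log d$, their curve is $n\sim2kr$. They also found evidence that (1) is better than ordinary $\ell_{2,1}$ minimization. This raises the question of whether any efficient decoder is better than (1), and how the answer depends on the rank.

If the signal is independent of the matrix, state evolution shows that message passing approaches $n=kr$ for long blocks [4]. A guarantee for *all* signals is harder. It is the relevant guarantee when the signal comes from an opponent who knows the matrix, such as a deceptive jammer. Stojnic et al. [5] sought such recovery from the optimal number of Gaussian measurements and obtained it for nearly square matrices. For long blocks, convex optimization succeeds when $n>4kr(1-k/d)$ [6]. For $k\ll d$, we know of no published efficient decoder below $4kr$, and of no published obstruction. The two kinds of guarantee were separated statistically, for $\ell_\infty$ error, in [7].

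The goal of this article is to find the exact threshold for all signals. For $r=k^\rho$ and $d\ge k^2$ polynomial in $k$, the critical values of $n/(kr)$ are as follows.

| $\rho$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| List recovery | 4 | 3 | 9/4 | 2 | 16/9 | 5/3 | $\to1$ |
| Unique recovery | 4 | 3 | 9/4 | 2 | 2 | 2 | 2 |

Our contributions are the following.

1) We give a polynomial-time decoder that attains every step. It runs a robust form of (1) with polynomially many choices of unpenalized blocks.
2) We prove a low-degree lower bound that matches every step, both in the constant and in the exponent of the rank.
3) In this sense, (1) is an optimal efficient decoder for $\rho<1$ and is not optimal for $\rho>1$. The identifiability limit $2kr$ becomes reachable at $\rho=3$.

Several ideas are borrowed. The outer loop of the decoder is an energy increment, as in weak regularity [8] and its use in list decoding [9]. Recursion (6) is an Onsager-corrected iteration [10], related to free Wick polynomials [11]. The lower bound draws on moment matching [12] and quiet planting [13].

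Section II gives the model and standard tools. Section III states and proves the results, Section IV discusses them, and Section V concludes. Technical proofs are in the appendices.

Throughout, $m=n/r$ and $\|z\|_{2,1}=\sum_i\|z_i\|$. For a set $S$ of blocks, $s$ is its indicator and $W_S$ is the range of $A_S$. A vector $f\in\mathbb R^d$ multiplies block vectors blockwise, and

$$f(U)=\sum_{i\in U}f_i,\quad \langle f\rangle=\frac1m\sum_if_i,\quad H(f)=\sum_if_iA_iA_i^{\mathsf T},\quad H_S=H(s).$$

We put $\|f\|_*=\max(\|f\|_\infty,\|f\|_1/m)$ and call $f$ *tame* if $\|f\|_*=O(1)$. The letters $c,C$ denote positive constants.

## II. PRELIMINARY KNOWLEDGE

### A. Random Subspace Model

The column spaces are independent and uniformly random, as in [1, Prop. 3]. Multiply an orthonormal basis of each by an independent Haar orthogonal matrix and an independent Wishart square root. This gives bases with i.i.d. $\mathcal N(0,1/n)$ entries. We may therefore take $A_i\in\mathbb R^{n\times r}$ Gaussian, and recovering the contributions amounts to recovering $x$.

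### B. Gaussian Tools

We use Gaussian concentration, Bernstein's inequality, and the following two facts.

**F1** ([14], [15]). Let $|S|/m\to\alpha\in(0,1)$, and put

$$\beta=\sqrt\alpha,\qquad a=(1-\beta)^2,\qquad b=(1+\beta)^2 .$$

The spectral law of $H_S$ tends to the Marchenko–Pastur law $\mathrm{MP}$. It has mass $1-\alpha$ at zero and density proportional to $\sqrt{(b-\xi)(\xi-a)}/\xi$ on $[a,b]$. With probability $1-e^{-cn}$, the nonzero eigenvalues are within $\epsilon$ of $[a,b]$, and the spectral average of a fixed bounded Lipschitz function is within $\epsilon$ of its limit. Direct integration gives

$$\int_a^b\frac{d\mathrm{MP}}{\xi-a}=\frac{\beta}{1-\beta},\qquad \int_a^b\frac{d\mathrm{MP}}{b-\xi}=\frac{\beta}{1+\beta}. \tag{2}$$

**F2** ([16]). Let $G,g,h$ be standard Gaussian, let $u,z$ range over compact sets, and let $\psi$ be continuous. Put $X=u\cdot Gz+\psi(u,z)$ and $Y=\|z\|\,g\cdot u+\|u\|\,h\cdot z+\psi(u,z)$. Then for every real $v$,

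$$\Pr(\max X\ge v)\le2\Pr(\max Y\ge v),\qquad \Pr(\min_u\max_zX\le v)\le2\Pr(\min_u\max_zY\le v).$$

### C. Low-Degree Tests

Let $\mathbb Q$ be the law of $(A,y)$ with $y\sim\mathcal N(0,I/n)$ independent of $A$. A law $\mathbb P$ is *indistinguishable from $\mathbb Q$ in degree $D$* if

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\mathrm{var}_{\mathbb Q}F}$$

uniformly over polynomials $F$ of degree at most $D$ in $A$, whose coefficients may be arbitrary functions of $y$. This is the standard evidence of average-case hardness [17]. It is a statement about a class of tests, and its extrapolation to all efficient algorithms has known exceptions [18].

## III. COMPUTATIONAL PHASE TRANSITION

### A. Main Results

For an integer $t\ge1$, define

$$\kappa_t=\begin{cases}(1+1/j)^2,&t=2j-1,\\ 1+2/j,&t=2j.\end{cases} \tag{3}$$

*1) Recovery Above the Threshold:*

**THEOREM 1** Fix $t\ge1$ and $\kappa>\kappa_t$. There are a constant $C$ and a decoder, using $(nd)^C$ arithmetic operations and second-order cone programs, with the following property. Let

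$$k\to\infty,\qquad n/(kr)\to\kappa,\qquad r/(k^{t-1}\log d)\to\infty .$$

With probability tending to one over $A$, simultaneously for all $k$-block sparse $x$ and all $e$, the decoder maps $y=Ax+e$ to a list of at most $d^C$ vectors, one of which satisfies $\|\hat x-x\|\le C\|e\|$. If also $\kappa>2$, the list can be reduced to one vector.

*2) Hardness Below the Threshold:***THEOREM 2** Fix $t\ge1$, $1<\kappa<\kappa_t$, and $0<\eta<1$. Let

$$k\to\infty,\qquad n/(kr)\to\kappa,\qquad d\ge k^2,\qquad r\le k^{t-\eta}.$$

There is a law $\mathbb P$ of $(A,y)$ such that:

1) $y=Ax$ for some $k$-block sparse $x$;
2) the law of $A$ is within $o(1)$ of the Gaussian law in total variation;
3) $\mathbb P$ is indistinguishable from $\mathbb Q$ in degree $D=k^{\eta/(2t+2)}$.

Under $\mathbb Q$ there is almost surely no $k$-block sparse solution. A list decoder valid for all signals would therefore distinguish $\mathbb P$ from $\mathbb Q$, by checking its list.

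**COROLLARY 3** Let $r=k^{\rho+o(1)}$ with $\rho>0$ not an integer, and let $k^2\le d\le k^{O(1)}$. In the sense of Theorems 1 and 2, the critical value of $n/(kr)$ is $\kappa_{\lceil\rho\rceil}$ for list recovery and $\max(2,\kappa_{\lceil\rho\rceil})$ for unique recovery.

This follows by taking $t=\lceil\rho\rceil$, since uniqueness fails for $n<2kr$.

*3) Origin of the Constants:* If $y\in W_S$, its spectral measure with respect to $H_S$ lives on $[a,b]$. Pure noise has spectral measure $\mathrm{MP}$. Rank $r\gg k^{t-1}\log d$ lets a decoder exploit $t$ moments of this measure without knowing $S$. The next lemma says when $t$ moments suffice. Put

$$Q_t(\xi)=\frac{\beta(\xi-a)}{1-\beta}\ \ (t=2j-1),\qquad Q_t(\xi)=\frac{(\xi-a)(b-\xi)}{2(1-\alpha)}\ \ (t=2j).$$

By (2), $\int_a^bQ_t^{-1}d\mathrm{MP}=1$.

**LEMMA 4** On polynomials $p$ of degree less than $j$, the form $\int Q_tp^2\,d\mathrm{MP}$ is positive definite if $\alpha>1/\kappa_t$. It takes a negative value if $\alpha<1/\kappa_t$.

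PROOF See Appendix A. ∎

The main difficulty in Theorem 1 is that the signal may contain decoys. The decoder then learns only fractional information about $S$. The moment argument must survive any such information with no loss in $\kappa_t$, which is the content of Proposition 7.

### B. Proof of Theorem 1

Discard fewer than $r$ rows, so that $m$ is an integer.

**LEMMA 5** Fix $\epsilon>0$ and let $r/\log d\to\infty$. With probability $1-e^{-cn}$, the following hold.

1) For all $z$, $\ \big|\|Az\|-\|z\|\big|\le\epsilon\|z\|+(1+\epsilon)\|z\|_{2,1}/\sqrt m$.
2) For every $S$ with $\alpha=|S|/m$ in a fixed compact subset of $(0,1)$, and every unit vector $u$, put
$$\tau_\pm(u)=\sum_{i\notin S}\Big(\pm\big(\|A_i^{\mathsf T}u\|-m^{-1/2}\big)-\epsilon m^{-1/2}\Big)_+^2 .$$
Then $(1+\beta)\tau_-(u)\le u\cdot(bI-H_S)u+\epsilon$. If $u\in W_S$, then $\tau_+(u)\le u\cdot Q_t(H_S)u+\epsilon$.

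PROOF See Appendix B. ∎

The unit ball of $\|\cdot\|_*$ is the convex hull of the $m$-sparse sign vectors. Part 1 thus gives $\|A_U\|\le3$ for $|U|\le m$, and $\|H(f)\|\le9\|f\|_*$. It also bounds the least singular value of $A_U$ from below when $|U|\le(1-c)m$.

Consider the robust program

$$\min_z\ \|z\|_{2,1}/\sqrt m+\|Az-y\| . \tag{4}$$

If $x+h$ is a minimizer, then for every set $U$,

$$\|h\|_{2,1}/\sqrt m+\|Ah\|\le2\sqrt{|U|/m}\,\|h\|+2\|x_{U^c}\|_{2,1}/\sqrt m+2\|e\| .$$

The left side is at least $(1-2\epsilon)\|h\|$. Hence, for $x$ with $O(m)$ nonzero blocks,

$$\|h\|\le C(\|x_{U^c}\|+\|e\|)\qquad\text{whenever }|U|\le(1/4-c)m. \tag{5}$$

This proves the case $t=1$. From now on $t\ge2$. Fix $\alpha\in(1/\kappa,1/\kappa_t)$ close to $1/\kappa_t$, and $\zeta>0$ with $k/\alpha\le(1-\zeta)m$.

*1) Calibration:* A *word* is a finite sequence $\mathbf f$ of tame vectors, called letters. Given a unit vector $\lambda$, put $w(\emptyset)=\lambda$, $g(\emptyset)=A^{\mathsf T}\lambda$, and

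$$w(f,\mathbf f)=Af\,g(\mathbf f)-\langle f\rangle w(\mathbf f),\qquad g(f,\mathbf f)=A^{\mathsf T}w(f,\mathbf f)-f\,g(\mathbf f). \tag{6}$$

Let $\Delta(\mathbf f)=\lambda\cdot w(\mathbf f)$.

Let $\pi\in[0,\alpha]^d$ be a fractional guess of $s$, and put $\sigma=s-\pi$ and $\gamma=\pi/(1-\pi)$. Below, $\psi$ is any 1-Lipschitz function bounded by one. A word of length at most a constant $\ell_0$ is *admissible* if:

- its last letter is $\sigma\psi(\pi)$;
- its other letters have $\|\cdot\|_*\le1$ and, with at most $t-1$ exceptions, are multiples of $\gamma$ or $\gamma^2$.

We call $(\pi,\lambda)$ *$\epsilon$-calibrated* if $|\langle\pi\rangle-\alpha|$, all $|\langle\sigma\psi(\pi)\rangle|$, and $|\Delta(\mathbf f)|$ for all admissible $\mathbf f$ are at most $\epsilon$. A set $U$ is *balanced* if $|\sigma(U)|\le\delta m$.

**LEMMA 6** For all $\epsilon,B_0>0$ there are $L,\delta>0$ such that the following holds with probability $1-e^{-cn}$. Let $\pi$ satisfy $\langle\pi\rangle\le1$, let $\lambda$ be a unit vector, and let $E$ satisfy

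$$|E|\le\epsilon m,\qquad \|A_E^{\mathsf T}\lambda\|\le\epsilon,\qquad \|A_i^{\mathsf T}\lambda\|\le B_0/\sqrt m\quad(i\notin E).$$

From $(A,\pi,\lambda,E)$ one can compute, in polynomial time, $d^{O(1)}$ sets of size at most $Lm$. If $|S|\le m$ and all these sets are balanced, then $|\Delta(\mathbf f)|\le C\epsilon$ for all admissible words. Here $C$ depends only on $\ell_0$.

PROOF See Appendix C. ∎

**PROPOSITION 7** If $\alpha$ is close enough to $1/\kappa_t$, there are constants $c_0>0$ and $\ell_0$, and an explicit tame vector $\omega=\omega(\pi)\ge0$, with the following property. If Lemma 5 holds with accuracy $c_0$ and $(\pi,\lambda)$ is $c_0$-calibrated, then

$$\mathrm{dist}\big((I+H(\omega))\lambda,\ W_S\big)>c_0 .$$

Deleting $\epsilon m$ blocks and lowering $m$ by $\epsilon m$ changes the remaining entries of $\omega$ by $O(\epsilon)$ in $\|\cdot\|_*$.

PROOF See Appendix D. ∎

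*2) The Decoder:* To *reduce by $(T,m')$*, project $y$ and the blocks outside $T$ onto an $rm'$-dimensional subspace of $W_T^\perp$ chosen from $A_T$ alone, and multiply by $\sqrt{m/m'}$. The default is $m'=m-|T|$. The result is again a Gaussian instance. At most two successive reductions produce $e^{O(m\log d)}=e^{o(n)}$ instances. We may therefore assume Lemmas 5 and 6 in all of those with $m'\ge cm$.

Constants are chosen in the order $\epsilon,B,L,\delta$. The decoder explores a tree whose nodes are vectors in $\Pi=\{\pi\in[0,1]^d:\sum_i\pi_i=k\}$. The root is the constant vector. At a node $\pi$ it performs four steps.

1) Let $T_0=\{i:\pi_i\ge\alpha\}$, so that $m-|T_0|\ge\pi(T_0^c)/\alpha+\zeta m$. Reduce by $T_0$, solve (4), and keep the $k$ largest blocks. Fit the blocks in $T_0$ by least squares, and add the result $\hat x$ to the list. If $\pi(T_0^c)\le\zeta m/10$, go to Step 4.

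2) Reduce the original instance by $(T_0,\lfloor\pi(T_0^c)/\alpha\rfloor)$, and there put $K=I+H(\omega)$. For a set $T$, let $\lambda_T$ be the projection of $K^{-1}y$ onto $W_T^\perp$ in the norm $\|v\|_K^2=v\cdot Kv$. Start with $T=T_1$, the $\lfloor\epsilon m\rfloor$ largest blocks of $\hat x$ outside $T_0$. Let $E$ be the $\lfloor\epsilon m/B\rfloor$ blocks with largest $\|A_i^{\mathsf T}\lambda_T\|$. While $\|A_E^{\mathsf T}\lambda_T\|>\epsilon\|\lambda_T\|/2$, add $E$ to $T$ and recompute, at most $B$ times.

3) Reduce further by $T$, and compute the sets of Lemma 6 for $\lambda=\lambda_T/\|\lambda_T\|$.

4) Take the sets just computed, the set $T_1$, and the sets $\{i:\pi_i\ge v\}$ for $v\ge\epsilon$. For each such $U$ and each sign, create a child equal to the Euclidean projection of $\pi\pm(\delta/L)1_U$ onto $\Pi$.

Choose $S\supseteq\mathrm{supp}\,x$ with $|S|=k$, so that $s\in\Pi$. If some $U$ is unbalanced, one child lowers $\|s-\pi\|^2$ by at least $\delta^2m/L$. At the root, $\|s-\pi\|^2\le m$. A tree of depth $\lceil L/\delta^2\rceil$, which has $d^{O(1)}$ nodes, thus contains a node where all sets are balanced. We show that $\hat x$ is accurate there.

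*3) Analysis of a Balanced Node:* It suffices to bound the error outside $T_0$, because $A_{T_0}$ is well conditioned. If $\pi(T_0^c)\le\zeta m/10$, then $|S\setminus T_0|\le\zeta m/5$, and (5) finishes the proof.

Otherwise, let $\vartheta$ be the norm of $x_{T_0^c}$ after deleting its $\lfloor2\epsilon m\rfloor$ largest blocks. By (5), $\|\hat x-x\|\le C(\vartheta+\|e\|)$. We are done if $\vartheta\le\|e\|/\delta$, so suppose that $\|e\|<\delta\vartheta$.

Since $T_1$ is balanced and $\pi<\alpha$ on it, $|T_1\setminus S|\ge c\epsilon m$. Every block of $\hat x$ outside $T_0\cup T_1$ therefore has norm at most $\|\hat x-x\|/\sqrt{c\epsilon m}$. It follows that $\|x_{(T_0\cup T_1)^c}\|\le C\vartheta/\sqrt\epsilon$.

In Step 2, $\|\lambda_T\|_K$ is comparable to $\mathrm{dist}(y,W_T)$, and $|T|\le2\epsilon m$. By Lemma 5,

$$c\vartheta\le\|\lambda_T\|_K\le C\vartheta/\sqrt\epsilon .$$

By Pythagoras' theorem, each pass through the loop gives

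$$\|\lambda_T\|_K^2-\|\lambda_{T\cup E}\|_K^2\ge\|A_E^{\mathsf T}\lambda_T\|^2/9\ge c\epsilon^2\|\lambda_T\|_K^2 .$$

For large $B=B(\epsilon)$, the loop thus stops before $B$ passes. The hypotheses of Lemma 6 then hold, with $B_0$ depending only on $\epsilon$ and $B$.

Next, write $\psi(\pi_i)=\psi(0)+\int_0^1\psi'(v)1_{\{\pi_i\ge v\}}dv$. Use $\sum_i\sigma_i=0$ and the balance of the level sets of $\pi$. This gives $\langle\sigma\psi(\pi)\rangle=O(\epsilon)$ in the instance of Step 3. So $(\pi,\lambda)$ is $O(\epsilon)$-calibrated there.

On the other hand, $y-K\lambda_T\in W_T$ and $\|e\|\le C\delta\|\lambda_T\|$. The distance in Proposition 7 is therefore $O(\epsilon)$, a contradiction for small $\epsilon$.

Finally, if $\kappa>2$, prune each candidate to $k$ blocks and return the one with the smallest residual. Lemma 5 gives $\|Az\|\ge c\|z\|$ for all $2k$-block sparse $z$, so its error is at most $C\|e\|$. ∎

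### C. Proof of Theorem 2

Put $\alpha=1/\kappa$. By the Markov–Lukács theorem [19, Th. 1.21.1], a polynomial of degree at most $t$ that is nonnegative on $[a,b]$ has the form $Q_tp^2+(b-\xi)\tilde p^2$ for odd $t$, and $Q_tp^2+\tilde p^2$ for even $t$, with $\deg p<j$. By Lemma 4, each such nonzero polynomial has positive $\mathrm{MP}$ integral.

By duality, $\int(1,\xi,\dots,\xi^t)\,d\mathrm{MP}$ is interior to the cone generated by the moment curve over $[a,b]$. It is therefore interior to the cone generated by the vectors $\int_{I_l}(1,\xi,\dots,\xi^t)\,d\mathrm{MP}$, for finitely many short disjoint intervals $I_1,I_2,\dots\subset(a,b)$. Let $I_0$ be the rest of the real line.

Fix $S$ with $|S|=k$ and draw $(A,y_0)\sim\mathbb Q$. Write $y_0=\sum_l\sqrt{\mu_l}\,v_l$, where $v_l$ is a unit vector in the spectral subspace of $H_S$ for $I_l$, of dimension $n_l$. Given $A$ and the $v_l$, the variables $n\mu_l\sim\chi^2_{n_l}$ are independent. For $y(\mu)=\sum_l\sqrt{\mu_l}\,v_l$, each moment $y\cdot H_S^iy$ is linear in $\mu$.

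Let $\mathcal G$ be the event that:

- $n_l\ge cn$ and $|\mu_l-n_l/n|\le\sqrt{(\log k)/n}$ for all $l$;
- some $\mu'\ge0$ with $\mu'_0=0$ gives the same moments of orders $0,\dots,t$ as $\mu$.

By F1 and the choice of the intervals, $\Pr(\mathcal G)\to1$. Take $\mu'$ of least norm, and let $\mathbb P_S$ be the law of $(A,y(\mu'))$ given $\mathcal G$. Let $\mathbb P$ be the average of $\mathbb P_S$ over uniform $S$. Claims 1 and 2 are immediate.

Let $\Lambda_{S,i}\in L^2(\mathbb Q)$ represent the functional $F\mapsto\mathbb E_{\mathbb P_S}F$ on the functions of Hermite degree exactly $i$ in $A$. It exists because both marginals of $\mathbb P_S$ have density at most $1/\Pr(\mathcal G)$ with respect to those of $\mathbb Q$. For $y$, this follows from rotation invariance and $\|y\|=\|y_0\|$. In particular, $\|\Lambda_{S,0}-1\|=o(1)$.

**LEMMA 8** We have $\Lambda_{S,i}=0$ for odd $i$. Uniformly for $1\le\nu\le D/2$,

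$$\mathbb E_{\mathbb Q}[\Lambda_{S,2\nu}\Lambda_{S',2\nu}]\le k^{o(1)}\Big(Cn^{1/(t+1)}\,\frac{|S\cap S'|+2\nu}{k}\Big)^\nu .$$

PROOF See Appendix E. ∎

For independent $S,S'$, the overlap is hypergeometric with mean at most one. Hence $\mathbb E(|S\cap S'|+2\nu)^\nu\le(C\nu)^\nu$. Since $n^{1/(t+1)}\le Ck/D^2$,

$$\sum_{i=1}^{D}\|\mathbb E_S\Lambda_{S,i}\|^2\le k^{o(1)}\sum_{\nu\ge1}(C/D)^\nu=o(1).$$

Claim 3 follows from the Cauchy–Schwarz inequality. ∎

## IV. DISCUSSIONS

*1) Comparison With $P'_{\ell_{2,1}}$:* Since $\|A_iz\|=(1+o(1))\|z\|$, the argument for (5) shows that (1) attains the first step. It attains no later step when $d\gg k$. To see this, let $x$ be the least right singular vector of $A_S$. Then $\|x\|_{2,1}\sim\beta\sqrt m$ and $\|Ax\|\sim1-\beta$. The least-norm representation of $Ax$ on $S^c$ has $\ell_{2,1}$ norm at most $(1-\beta+o(1))\sqrt m$, which is smaller when $\kappa<4$.

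*2) Price of Capacity:* Since $\kappa_t=1+4/t+O(t^{-2})$, list recovery from $(1+\eta)kr$ measurements becomes possible at rank $k^{4/\eta+O(1)}$.

*3) Scope:* Theorem 1 is unconditional, but the exponent in its running time is large. Theorem 2 concerns low-degree tests only. Integer $\rho$ is not settled, nor is the converse for $d<k^2$. The results apply to the random subspace model of [1], and not to its structured radar matrix.

## V. CONCLUSION

In this article, we determined the computational threshold for recovering all block sparse signals from random subspaces. Each additional factor of $k$ in the rank gives a decoder access to one more spectral moment. The threshold is the point at which these moments reveal that the signal lacks the Marchenko–Pastur atom at zero.

## APPENDIX A: PROOF OF LEMMA 4

Put $X=(1+\alpha-\xi)/\beta$. With suitable signs, the orthonormal polynomials of $\mathrm{MP}$ satisfy $X\Phi_0=\Phi_1+\Phi_0/\beta$ and $X\Phi_l=\Phi_{l+1}+\Phi_{l-1}$. The polynomial $Q_t$ is a positive multiple of $2-X$ or of $4-X^2$. For $p=\sum_{l<j}p_l\Phi_l$,

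$$\int(2-X)p^2\,d\mathrm{MP}=\sum_{l\ge0}(p_l-p_{l+1})^2+(1-1/\beta)p_0^2,$$

$$\int(4-X^2)p^2\,d\mathrm{MP}=\sum_{l\ge0}(p_l-p_{l+2})^2+2p_0^2+2p_1^2-(p_0/\beta+p_1)^2 .$$

Given $p_0$, the first sum has minimum $p_0^2/j$. So the first form is positive definite exactly when $1/\beta<1+1/j$.

Given $p_0,p_1$, the second sum has minimum $p_0^2/j_0+p_1^2/j_1$, where $j_0=\lceil j/2\rceil$ and $j_1=\lfloor j/2\rfloor$. For $j=1$, $p_1=0$ and its term is absent. So the second form is positive definite exactly when

$$\frac1\alpha\cdot\frac{j_0}{2j_0+1}+\frac{j_1}{2j_1+1}<1,$$

which simplifies to $1/\alpha<1+2/j$.

At $\alpha=1/\kappa_t$, the form vanishes on the following coefficients, for $0\le l<j$.

| Case | $p_l$, $l$ even | $p_l$, $l$ odd |
|---|---|---|
| $t=2j-1$ | $1-l/j$ | $1-l/j$ |
| $t=2j$, $j$ even | $1-l/j$ | $\kappa_t^{-1/2}(j+1-l)/j$ |
| $t=2j$, $j$ odd | $1-l/(j+1)$ | $\kappa_t^{1/2}(j-l)/(j+1)$ |

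The same coefficients give a negative value for every smaller $\alpha$. ∎

## APPENDIX B: PROOF OF LEMMA 5

For part 1, apply both inequalities of F2 to $\|Az\|=\max_{\|u\|=1}u\cdot Az$, with $z$ on the unit sphere as the outer variable. The auxiliary value is $(\|g\|+h\cdot z)/\sqrt n$, and

$$|h\cdot z|\le(1+\epsilon)\sqrt r\,\|z\|_{2,1}+\Big(\sum_i\big(\|h_i\|-(1+\epsilon)\sqrt r\big)_+^2\Big)^{1/2}.$$

The last term is 1-Lipschitz in $h$ and has mean $o(1)$. Both it and $|\|g\|-\sqrt n|$ are at most $\epsilon\sqrt n/2$ with probability $1-e^{-cn}$.

For part 2, fix $S$ and condition on $A_S$. For the plus sign, let $R=Q_t(H_S)+\epsilon'I$ on $W_S$. For the minus sign, let $R=(bI-H_S)/(1+\beta)+\epsilon'I$ on $\mathbb R^n$. By F1 and (2), with probability $1-e^{-cn}$,

$$(\epsilon'/2)I\preceq R\preceq CI,\qquad \mathrm{tr}\,R^{-1}\le n .$$

Fix a unit vector $v\ge0$ supported on $Lm$ blocks outside $S$. Apply F2 over $u\cdot Ru\le1$ and $\|z_i\|=v_i$. The auxiliary value is $(g\cdot u+\|u\|\sum_iv_i\|h_i\|)/\sqrt n$, and $|g\cdot u|\le\|R^{-1/2}g\|$. With probability $1-e^{-cn}$, all such $u$ therefore satisfy

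$$\Big|\sum_iv_i\big(\|A_i^{\mathsf T}u\|-\|u\|/\sqrt m\big)\Big|\le1+\epsilon' .$$

Take a union bound over $S$ and over a fine net of vectors $v$. There are $e^{O(m\log d)}=e^{o(n)}$ choices, and part 1 controls the error of the net.

So for unit $u$, on any $Lm$ blocks, the deviations of either sign have sum of squares at most $(1+2\epsilon')^2\,u\cdot Ru$. If $L>C/\epsilon^2$, fewer than $Lm$ of them exceed $\epsilon/\sqrt m$. Taking $\epsilon'$ small proves the claim. ∎

## APPENDIX C: PROOF OF LEMMA 6

### A. Sums Over Distinct Blocks

Put $\bar P_i=A_iA_i^{\mathsf T}-I/m$ and $\bar H(f)=\sum_if_i\bar P_i$. Assign each block at random to one of $h$ classes $I_1,\dots,I_h$. Then

$$\mathcal W(f_1,\dots,f_h):=\sum_{i_1,\dots,i_h\ \rm distinct}\ \prod_{l=1}^hf_l(i_l)\bar P_{i_l}=h^h\,\mathbb E_I\prod_{l=1}^h\bar H(f_l1_{I_l}). \tag{7}$$

In particular, $\mathcal W$ is bounded on tame words. We show that $w(\mathbf f)=\mathcal W(\mathbf f)\lambda+O(\epsilon)$ uniformly.

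First, with probability $1-e^{-cn}$,

$$\|A_i^{\mathsf T}\bar H(f_1)\cdots\bar H(f_l)A_i\|\le\epsilon \tag{8}$$

whenever $1\le l\le\ell_0$ and the letters have $\|\cdot\|_*\le1$ and disjoint supports avoiding $i$. By convexity, we may take $m$-sparse sign vectors, of which there are $e^{o(n)}$ choices. Test (8) on a net of $e^{O(r)}=e^{o(n)}$ pairs of unit vectors, and condition on the blocks outside the support of $f_1$. What remains is a sum of at most $n$ independent centered variables of subexponential norm $O(1/n)$. Bernstein's inequality proves (8).

Let $\mathcal W^{(i)}$ omit the terms of (7) that use $i$, and put $\tilde g_i(\mathbf f)=A_i^{\mathsf T}\mathcal W^{(i)}(\mathbf f)\lambda$. Then

$$Af\,\tilde g(\mathbf f)=\Big[\mathcal W(f,\mathbf f)+\langle f\rangle\mathcal W(\mathbf f)-\frac1m\sum_l\mathcal W(\dots,ff_l,\dots)\Big]\lambda .$$

This is the first relation in (6), up to $O(1/m)$.

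For the second relation, measure block vectors by $\max_{|U|\le m}\|z_U\|$, and split $A_i^{\mathsf T}\mathcal W(f,\mathbf f)\lambda$ according to the position of $i$.

- Terms without $i$ give $\tilde g_i(f,\mathbf f)$.
- Terms with $i$ in the first position give $f_i(A_i^{\mathsf T}A_i-I/m)\tilde g_i(\mathbf f)$, where $\|A_i^{\mathsf T}A_i-I\|=O(\epsilon)$.
- By (7), the other terms are averages of bounded multiples of $(A_i^{\mathsf T}ZA_i)A_i^{\mathsf T}Z'\lambda-A_i^{\mathsf T}ZZ'\lambda/m$. Here $Z,Z'$ are bounded and do not depend on $i$, and (8) applies to $Z$. These terms contribute $O(\epsilon)$.

Induction on the length proves the approximation.

### B. Two Uniform Bounds

Let $J\subseteq\{1,\dots,h-1\}$ with $|J|\le t-1$, and let $\|f_l\|_*\le1$. For each $\mathbf j\in[d]^J$, let $\varepsilon_{\mathbf j}$ be a sign vector with at most $Lm$ nonzero entries, where $L>0$ is fixed. With probability $1-e^{-n}$, for all these data,

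$$\Big\|\sum_{\rm distinct}\varepsilon_{i_J}(i_h)\prod_{l<h}f_l(i_l)\bar P_{i_l}\ V_{i_h}\Big\|\le C\sqrt L \tag{9}$$

in each of two cases, with $C$ depending only on $h$:

- (i) $L\ge1$ and $V_i=\bar P_i\lambda$, where $\|\lambda\|\le1$;
- (ii) $L\le1$ and $V_i=f_h(i)(A_iz_i-\lambda/m)$, where $\|\lambda\|\le1$ and $\|z_i\|\le m^{-1/2}$.

By convexity, take the $f_l$ to be $m$-sparse sign vectors. Only $m^{t-1}$ of the vectors $\varepsilon_{\mathbf j}$ then matter. The number of discrete choices is

$$e^{O(m^t\log d)}=e^{o(n)} .$$

This is the only place where the full rank assumption is used.

Fix a choice. Regard the sum as a linear map of $\lambda$ or of $(\lambda,z)$, on a normed space of dimension at most $2n$. Let $Z_i$ be fixed maps from this space to $\mathbb R^n$, and let $|U|\le L'm$ with $L'\ge1$. Bernstein's inequality and a net of size $5^{3n}$ give

$$\Big(\mathbb E\Big\|\sum_{i\in U}\bar P_iZ_i\Big\|^n\Big)^{1/n}\le C\sqrt{L'}\max_i\|Z_i\| . \tag{10}$$

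Now decouple as in (7). The innermost sum has $L^n$ norm at most $C\sqrt L$. In case (i) this is (10). In case (ii) it follows from the bound $\|A_U\|\sqrt L+L$, where $|U|\le Lm$.

Apply (10) conditionally to each outer sum. Each maximum over $m$ indices costs a factor $m^{1/n}\le2$. Minkowski's inequality removes the average over the classes. Markov's inequality and a union bound prove (9).

### C. The Candidate Sets

The last letter of an admissible word is a bounded mixture of the letters $\sigma1_{\{\pi\ge v\}}$, $v\ge0$. Its part on $E$ contributes $O(\epsilon)$ by (7), since $\|\bar H(f1_E)\lambda\|\le4\epsilon$ for $\|f\|_\infty\le1$. So take the last letter to be $\sigma1_Y$, with $Y=\{\pi\ge v\}\setminus E$.

Let $J$ be the set of exceptional positions. Put coordinate vectors indexed by $\mathbf j$ in these positions, and the $i$th coordinate vector in the last position. Let $F_{\mathbf j}(i)$ be the resulting value of $1_Y(i)\,\lambda\cdot\mathcal W\lambda$. Up to a scalar, $F_{\mathbf j}$ is one of $d^{O(1)}$ vectors computable without $S$. By multilinearity,

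$$\lambda\cdot\mathcal W(\mathbf f)\lambda=\sum_{\mathbf j}f_{\mathbf j}\;\sigma\cdot F_{\mathbf j},\qquad f_{\mathbf j}=\prod_{l\in J}f_l(j_l).$$

The candidate sets are all level sets $\{\pm F_{\mathbf j}>u\}$ of size at most $Lm$.

Let $N_{\mathbf j}$ be the sum of the $Lm$ largest values of $|F_{\mathbf j}|$, and let $U_{\mathbf j}$ index the $\epsilon'm$ largest. Write

$$\sigma\cdot F_{\mathbf j}=\int_0^\infty\big[\sigma(\{F_{\mathbf j}>u\})-\sigma(\{-F_{\mathbf j}>u\})\big]\,du,$$

and split the integral at $N_{\mathbf j}/(Lm)$ and $N_{\mathbf j}/(\epsilon'm)$. In the middle range, the level sets are candidates. Therefore

$$|\sigma\cdot F_{\mathbf j}|\le\Big(\frac2L+\frac{2\delta}{\epsilon'}\Big)N_{\mathbf j}+\sum_{i\in U_{\mathbf j}}|\sigma_iF_{\mathbf j}(i)| .$$

Multiply by $|f_{\mathbf j}|$ and sum. Apply case (i) of (9) to the first term. Apply case (ii), after scaling, to the second term with $z_i=1_Y(i)A_i^{\mathsf T}\lambda$. The total is at most

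$$C\big(L^{-1/2}+\delta\sqrt L/\epsilon'+(1+B_0)\sqrt{\epsilon'}\big).$$

Choosing $L$, then $\epsilon'$, then $\delta$ makes this $O(\epsilon)$. ∎

## APPENDIX D: PROOF OF PROPOSITION 7

Suppose that the calibration error, the accuracy in Lemma 5, and the distance are all at most $\epsilon$. We derive a contradiction for small $\epsilon$. The symbols $\approx$ and $\lesssim$ hide errors $O(\epsilon)$. The symbol $\equiv$ means equality modulo $W_S$, up to such errors.

### A. Inner Products

Let $\mathbf f^{\rm r}$ denote the reversed word. Recursion (6) gives the exact identities

$$g(\mathbf f)\cdot\phi\,g(\mathbf f')=\langle\phi\rangle\,w(\mathbf f)\cdot w(\mathbf f')+\Delta(\mathbf f^{\rm r},\phi,\mathbf f'), \tag{11}$$

$$w(f,\mathbf f)\cdot w(f',\mathbf f')=g(\mathbf f)\cdot ff'g(\mathbf f')+\Delta(\mathbf f^{\rm r},f,f',\mathbf f'). \tag{12}$$

They follow by induction on the length of $\mathbf f$. For empty $\mathbf f$, (11) is (6). Expanding $Afg(\mathbf f)\cdot w(f',\mathbf f')$ in two ways derives (12) from (11). Expanding $w(f,\mathbf f)\cdot A\phi g(\mathbf f')$ in two ways then gives (11) for $(f,\mathbf f)$.

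Let $\hat\sigma=\sigma/(1-\pi)$, which equals $1$ on $S$ and $-\gamma$ off $S$. Let $u_l,g_l$ be the vectors $w,g$ of the word $(-s,\dots,-s,-\hat\sigma)$ of length $l$, with $u_0=\lambda$. By (6), for $l\ge1$,

$$A^{\mathsf T}u_1=g_1-\hat\sigma g_0,\qquad A^{\mathsf T}u_{l+1}=g_{l+1}-sg_l,\qquad u_l\equiv\alpha^{l-1}H(\gamma)\lambda . \tag{13}$$

Write $[\phi]=g_0\cdot\phi g_0$ and $N=[\gamma]$. Let $\phi=\phi(s,\pi)$ be tame and Lipschitz in $\pi$. By calibration and (11), in both $\langle\phi\rangle$ and $[\phi]$ we may replace $\phi$ by $\pi\phi(1,\pi)+(1-\pi)\phi(0,\pi)$. This turns $\hat\sigma^2$ into $\gamma$.

Alternating (11) and (12) now gives the following facts.

- For $l+l'\le t$, we have $u_l\cdot u_{l'}\approx0$ if $l\ne l'$, and $\|u_l\|^2\approx\alpha^{l-1}N$ if $l=l'\ge1$.
- For $0<l+l'<t$, we have $g_l\cdot\phi g_{l'}\approx\langle\phi\rangle\,u_l\cdot u_{l'}$.

### B. The Case $t\ge3$

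To a polynomial $p=\sum_lp_l\Phi_l$ associate $u=\sum_lc_lu_l$, where $c_l=p_l\beta^{-l}$. By the facts above and the recurrence in Appendix A,

$$u\cdot u'\approx\frac N\alpha\int pp'\,d\mathrm{MP}+\Big(1-\frac N\alpha\Big)c_0c_0',$$

$$u\cdot H_Su'\approx\frac N\alpha\int\xi pp'\,d\mathrm{MP}-[\pi\gamma]\,(c_0-c_1)(c'_0-c'_1). \tag{14}$$

Here $u'$ is associated with a second polynomial $p'$, and each formula holds when its integrand has degree at most $t$.

Take $p$ from the table in Appendix A, and set

$$\omega=\gamma\sum_{l\ge1}c_l\alpha^{l-1},\qquad \varsigma=1-c_1,\qquad R=\sum_{l\ge1}p_l^2 .$$

By (13), $u\equiv(I+H(\omega))\lambda\equiv0$. Also $\|u\|^2\approx1+RN/\alpha$. We claim that

$$0\lesssim u\cdot Q_t(H_S)u\lesssim\theta_1(N-\alpha)-\theta_2[\pi\gamma]-\eta N, \tag{15}$$

where $\eta=-\alpha^{-1}\int Q_tp^2\,d\mathrm{MP}>0$. The left inequality follows from Lemma 5.

For odd $t$, the right inequality is (14), with $\theta_1=(1-\beta)/\beta$ and $\theta_2=\varsigma^2/\theta_1$.

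For even $t$, put $v=((1+\alpha)I-H_S)u$, so that $2(1-\alpha)\,u\cdot Q_t(H_S)u=4\alpha\|u\|^2-\|v\|^2$. Use $\|v\|^2\ge2v\cdot u'-\|u'\|^2$ with $p'=(1+\alpha-\xi)p$. Since $c'_0=1+\alpha c_1$ and $c'_1=1+\alpha c_2$, (14) gives (15) with

$$\theta_1=\frac{(1-\alpha)^2-\alpha^2\varsigma^2}{2\alpha(1-\alpha)},\qquad \theta_2=\frac{\alpha\varsigma(c_1-c_2)}{1-\alpha}.$$

At $\alpha=1/\kappa_t$, the values are as follows.

| Case | $\varsigma$ | $\theta_1$ | $\theta_2$ | $R$ |
|---|---|---|---|---|
| $t=2j-1$ | $1/j^2$ | $1/j$ | $1/j^3$ | $(j-1)(2j-1)/(6j)$ |
| $t=2j$, $j$ even | $0$ | $1/j$ | $0$ | $(j^2-j+1)/(3j)$ |
| $t=2j$, $j$ odd | $2/(j^2+j)$ | $(j+2)/(j+1)^2$ | $0$ | $(j-1)/3$ |

In particular, (15) forces $N\ge c$. Decoys can make $N$ larger than $\alpha$, and we control this effect through the inactive blocks.

For tame $0\le\mu\le1-c$, the inequality $\mu(v_1+v_2)^2\le\mu v_1^2/(1-\mu)+v_2^2$ and Lemma 5 give

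$$\sum_{i\notin S}\mu_i\|A_i^{\mathsf T}u\|^2\lesssim\Big\langle\frac{(1-s)\mu}{1-\mu}\Big\rangle\|u\|^2+u\cdot Q_t(H_S)u . \tag{16}$$

With constants $\theta,\chi_1$ to be chosen, put

$$\mu=\frac{\theta\pi}{1-\chi_1\pi},\qquad \varphi=\frac{(1-\varsigma\pi)^2}{1-\chi_1\pi},\qquad \Xi=\Big\langle\frac{(1-\pi)\mu^2}{1-\mu}\Big\rangle .$$

Off $S$, we have $A^{\mathsf T}u=(1+c_1\gamma)g_0+\sum_{l\ge1}c_lg_l$. The left side of (16) is thus approximately $\theta[\gamma\varphi]+\langle(1-\pi)\mu\rangle(\|u\|^2-1)$. Moreover, $(1-\pi)\mu=\theta\pi-(1-\chi_1)\pi\mu$. Combining (15) and (16), we obtain

$$\Big[\gamma\Big(\theta\varphi-\theta_1+\theta_2\pi-\frac{R\Xi}\alpha\Big)\Big]+\Big\{(1-\chi_1)\langle\pi\mu\rangle-\alpha(\theta-\theta_1)-\Xi\Big\}+\eta N\lesssim0 . \tag{17}$$

Suppose that there are constants $\chi_1\ge0$, $\chi_2>0$, and $\bar\theta$ such that, with $Z=\chi_2R\bar\theta$,

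$$\varphi\ge\max\Big(1-\frac{\theta_2}{\theta_1}\pi,\ \frac1{\chi_2}\Big)\quad\text{for }0\le\pi\le\alpha, \tag{18}$$

$$\bar\theta+Z+\chi_1<1,\qquad \frac{Z}{(1+\sqrt Z)^2(1-\chi_1\alpha)}<1-\frac{\theta_1}{\bar\theta}. \tag{19}$$

We first find $\theta\in[\theta_1,\bar\theta]$ with $\theta=\theta_1+\chi_2R\Xi/\alpha$. At $\theta=\bar\theta$,

$$\Xi=\Big\langle\frac{\bar\theta^2\pi^2(1-\pi)}{(1-\chi_1\pi)(1-(\chi_1+\bar\theta)\pi)}\Big\rangle\le\frac{\bar\theta^2\langle\pi\rangle}{(1-\chi_1\alpha)(1+\sqrt Z)^2},$$

because $1/\pi+Z/(1-\pi)\ge(1+\sqrt Z)^2$. By (19) and the intermediate value theorem, such a $\theta$ exists.

For this $\theta$, the first term of (17) is nonnegative by (18). Since $\chi_1+\theta\le1$, we have $\Xi\le\theta\langle\pi\mu\rangle$. The second term is therefore at least $(1-\chi_1-(1+\chi_2R)\theta)\langle\pi\mu\rangle\ge0$. This leaves $\eta N\lesssim0$, a contradiction.

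It remains to verify (18) and (19). First take $\alpha=1/\kappa_t$.

- For $t=3$, choose $\chi_1=1/4$, $\chi_2=9/8$, and $\bar\theta=4/7$. Then $\varphi=1-\pi/4$ satisfies (18), and $Z=9/56$. The left sides in (19) are $55/56$ and less than $0.1$, and the second right side is $1/8$.
- For $t\ge4$, choose $\chi_1=2\varsigma$, $\chi_2=1$, and $\bar\theta=5\theta_1/4$. Then $\varphi\ge1$, which gives (18). The first left side in (19) is $15/16$ for $t=4$. For $t\ge5$ it is at most $189/192$, since $(1+R)\theta_1\le25/48$ and $\chi_1\le1/3$. In all these cases $Z\le5/12$ and $\chi_1\alpha\le1/5$, so the second left side is below $0.193<1/5$.

Now increase $\chi_1$ and $\chi_2$ slightly, preserving (19). Both $(\varphi-1)/\pi+\theta_2/\theta_1$ and $\varphi-1/\chi_2$ become strictly positive on $[0,\alpha]$. By continuity, (18) and (19) hold for all $\alpha$ slightly below $1/\kappa_t$.

### C. The Case $t=2$

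Let $1/4\le\alpha<1/3$, so that $\gamma\le1/2$. Put $\mu=\theta\gamma$, where $\theta$ solves

$$\Big\langle\frac{(1-\pi)\mu}{1+\mu/(1-\beta)}\Big\rangle=\frac{\langle\pi\rangle}2 . \tag{20}$$

Evaluating at the endpoints shows that a solution lies in $[1/2,2]$. The left side has derivative bounded below there. Subtracting (20) from $\langle(1-\pi)\mu\rangle=\theta\langle\pi\rangle$ gives

$$\Big(\theta-\frac12\Big)\langle\pi\rangle=\Big\langle\frac{(1-\pi)\mu^2}{1-\beta+\mu}\Big\rangle\ge\frac{4\langle\mu^2\rangle}{9\theta},\qquad\text{so}\qquad\frac{\langle\mu^2\rangle}{\langle\mu\rangle}\le\frac94\Big(\theta-\frac12\Big). \tag{21}$$

Put $\varrho=a-\alpha/2>0.01$ and $\Gamma=\varrho I+H(\mu(1-s))$. We use the two test vectors $u_\pm=u_1+(1\pm2\beta)\lambda$.

*1) Upper Edge:* We have $\mu(v_1-v_2)^2+(1+\beta)v_2^2\ge\mu v_1^2/(1+\mu/(1+\beta))$. The bound on $\tau_-$ in Lemma 5, together with (20), yields

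$$u_-\cdot(H_S-\Gamma)u_-\lesssim4\beta\|u_-\|^2 . \tag{22}$$

*2) Lower Edge:* Split $u_+=u'+u''$ with $\Gamma u'\in W_S$ and $u''\perp W_S$. The two parts are $\Gamma$-orthogonal. Write $\Gamma u'=A_Sz$. Let $h$ equal $z$ on $S$ and $-\mu A^{\mathsf T}u'$ off $S$, so that $Ah=\varrho u'$.

By Lemma 5, $\|h\|\lesssim\|Ah\|+\|h\|_{2,1}/\sqrt m$. Apply the Cauchy–Schwarz inequality to the right side with these weights:

- $\varrho/(1-\beta)$ for the term $\|Ah\|$;
- $1/(\beta m)$ for each block in $S$;
- $\mu_i/((1-\beta+\mu_i)m)$ for each other block.

By (20), the weights sum to $1+O(\epsilon)$. After cancellation, we get $\|z\|^2\lesssim\|u'\|_\Gamma^2$. Since $\|u'\|_\Gamma^2=z\cdot A_S^{\mathsf T}u'$, it follows that $\|u'\|^2_\Gamma\lesssim\|A_S^{\mathsf T}u'\|^2$. Equivalently,

$$0\lesssim u_+\cdot(H_S-\Gamma)u_++\|u''\|_\Gamma^2 . \tag{23}$$

*3) The Component $u''$:* Put $\ell=\mu/\langle\mu\rangle$ and $q=(1-\langle\ell^2\rangle)_+$. Let $w^{(i)},g^{(i)}$ belong to the word $(-\ell,\dots,-\ell,-\hat\sigma)$ with $i$ letters $-\ell$. Fix a large integer $M$, take $\ell_0=2M+4$, and put $G=\sum_{i=0}^Mg^{(i)}$.

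By (11) and (12), the $w^{(i)}$ are approximately orthogonal, with squared norms approximately $\langle\ell^2\rangle^iN$. Since $\langle\ell\rangle=1$, (6) telescopes to $A\ell G=u_1-w^{(M+1)}$. Also $q\|w^{(M+1)}\|=O(1/M)$ for small $\epsilon$. Thus $v=g_1-qG$ satisfies

$$A\mu g_1=A\mu v+q\langle\mu\rangle u_1+O(1/M),\qquad v\cdot\mu v\lesssim\langle\mu\rangle(1-q)N\le\frac{\langle\mu^2\rangle}{\langle\mu\rangle}N .$$

Define

$$\omega=\frac{\mu(1+2\beta+\gamma)+(\varrho+q\langle\mu\rangle)\gamma}{\varrho(1+2\beta)} .$$

By (13), up to $O(1/M)$,

$$\Gamma u_+\equiv\varrho(1+2\beta)(I+H(\omega))\lambda+A\mu v\equiv A\mu v .$$

Take the inner product with $u''$ and apply the Cauchy–Schwarz inequality. With (21), this gives

$$\|u''\|_\Gamma^2\lesssim\frac94\Big(\theta-\frac12\Big)N+O(1/M). \tag{24}$$

*4) Combining the Edges:* Put $\hat H=H(s-\mu(1-s))$, so that $H_S-\Gamma=\hat H-\varrho I$. The term $u_1\cdot\hat Hu_1$, which calibration does not control, cancels in the difference

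$$u_+\cdot\hat Hu_+-u_-\cdot\hat Hu_-=8\beta\,\lambda\cdot\hat H(\lambda+u_1)\approx-8\beta\theta N .$$

Also $\|u_\pm\|^2\approx N+(1\pm2\beta)^2$. Adding (22) and (23), and using (24), we obtain

$$0\lesssim\Big(\frac94-8\beta\Big)\Big(\theta-\frac12\Big)N-4\beta(1-3\alpha)+O(1/M).$$

The first term is nonpositive, so this is false for large $M$ and small $\epsilon$.

In both cases, $\omega$ is a combination of $\gamma$ and $\gamma^2$. Its coefficients are constants for $t\ge3$. For $t=2$, they are Lipschitz functions of $\theta$, $\langle\gamma\rangle$, and $\langle\gamma^2\rangle$, each of which changes by $O(\epsilon)$ when $\epsilon m$ blocks are deleted. This proves the last assertion. ∎

## APPENDIX E: PROOF OF LEMMA 8

The function $F=\Lambda_{S,i}$ depends only on $(A_S,y)$. It is invariant under $(A_S,y)\mapsto(UA_SV,Uy)$ for orthogonal $U,V$. Taking $V=-I$ shows that it vanishes for odd $i$.

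Let $i=2\nu$. We use the first fundamental theorem for the orthogonal group: invariant tensors are spanned by pairings of the indices [20]. Apply it to $V$, and then to the rotations $U$ that fix $y$. For fixed $\|y\|$, it shows that $F$ is a polynomial in the quantities $y\cdot H_S^ly$ and $\mathrm{tr}\,H_S^l$, in which the exponents $l$ of each monomial sum to at most $\nu$.

### A. The Norm of $F$

Condition on $A$ and the vectors $v_l$ of Section III-C. Let $\mathcal V$ be the space of changes of $\mu$ that preserve the moments of orders $0,\dots,t$. It has bounded dimension. On $\mu+\mathcal V$, the function $F$ is a polynomial of degree at most $\nu/(t+1)$. On $\mathcal G$, the vector $\mu'-\mu$ lies in $\mathcal V$ and is bounded.

Let $v$ be uniform on a centered cube of side $n^{-1/2}$ in $\mathcal V$. Expansion in Legendre polynomials gives

$$F(\mu')^2\le(Cn)^{\nu/(t+1)}\,\mathbb E_vF(\mu+v)^2 .$$

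On $\mathcal G$, the logarithmic gradient of the density of $\mu$ is $O(\sqrt{n\log k})$ throughout this cube. Its values at $\mu$ and $\mu+v$ thus differ by a factor $e^{O(\sqrt{\log k})}=k^{o(1)}$. Integrating gives $\mathbb E_{\mathbb P_S}F^2\le k^{o(1)}(Cn)^{\nu/(t+1)}\|F\|^2$. Since $\|F\|^2=\mathbb E_{\mathbb P_S}F$,

$$\|F\|^2\le k^{o(1)}(Cn)^{\nu/(t+1)} . \tag{25}$$

### B. Restriction to the Common Blocks

Put $p=kr$. The Hermite coefficients of $F$ form a tensor in $(\mathbb R^p)^{\otimes2\nu}$ with values in a Hilbert space. By invariance, it is a combination of pairing tensors.

The Gram matrix of the pairing tensors has nonnegative entries, diagonal $p^\nu$, and row sums $p(p+2)\cdots(p+2\nu-2)$. Since $\nu^2=o(p)$, its least eigenvalue is at least $p^\nu/2$. After restriction to $p'=r|S\cap S'|$ coordinates, its largest eigenvalue is at most $(p'+2\nu)^\nu$. Hence

$$\big\|\mathbb E_{\mathbb Q}[F\mid A_{S\cap S'},y]\big\|^2\le2\Big(\frac{|S\cap S'|+2\nu}k\Big)^\nu\|F\|^2 .$$

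Only these conditional expectations contribute to $\mathbb E_{\mathbb Q}[\Lambda_{S,2\nu}\Lambda_{S',2\nu}]$. The Cauchy–Schwarz inequality and (25) complete the proof. ∎
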